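\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ta}{\widetilde{\mathbf{a}}}
\newcommand{\te}{\widetilde{\mathbf{e}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}

\title{A Short Proof of the Phase Transition\\ in Convex Sparse Blind Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{sparse blind deconvolution} one observes $Y=\ba\star X$, where
both the filter $\ba$ and the sparse signal $X$ are unknown. Given a rough
guess $\ta$ of the filter, Sun and Donoho seek the inverse filter by a
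convex program whose large-sample form is
\[
 \underset{\bw\in\ell_1}{\text{minimize}}\quad \E|(\bw\star Y)_0|
 \qquad\text{subject to}\quad \ip{\ta}{\bw^\dagger}=1,
\]
where $\dagger$ is time reversal. Their main theorem says that, for
Bernoulli$(p)$-Gaussian signals, the program returns $\ba^{-1}$ below a
threshold $p^\star$ and fails above it. It also gives an equation and
two-sided bounds for $p^\star$.

We give a self-contained proof from one conditioning identity and the
inequalities of Cauchy--Schwarz and Jensen. It needs no subdifferentials,
random sets or landscape analysis. It also settles the case $p=p^\star$
and improves the lower bound.

Two side assertions of the original statement are false as printed: that
$p^\star$ is always positive, and that a condition on the three largest
entries of $\ta\star\ba^{-1}$ makes the upper bound exact. We give
counterexamples and replace each assertion by a necessary and sufficient
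condition.
\end{abstract}

\section{Introduction}

\subsection{Blind Deconvolution}

A signal passes through an unknown filter, and only the output is
recorded. If the signal is sparse, one can try to undo the filter by
finding a second filter that makes the record sparse again. Sun and Donoho
\cite{SD} make this search convex. They measure sparsity by the $\ell_1$
norm and fix the scale by a linear constraint built from an initial guess.
Their main theorem \cite[Theorem 3]{SD} describes how sparse the signal
must be, for a given guess, when the record is infinitely long. That
theorem is the subject of this paper. We do not revisit their results on
finite samples, truncation or noise.

\subsection{Reducing the Theorem to One Function}

The guess determines a function $\rho(p)$, the dual norm of its error. We
prove two facts about it. First, recovery holds exactly when
$p+\rho(p)\le1$. Second, $\rho$ is continuous, nondecreasing, and lies
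between the $\ell_\infty$ and $\ell_2$ norms of the error. The threshold is
then the point where $p+\rho(p)$ crosses $1$, and its equation and bounds
can be read off.

\subsection{Prior Work}

\paragraph{Inverse filtering and convex projection pursuit.}
Choosing an inverse filter by optimizing its output goes back to Wiggins
\cite{Wig} and Donoho \cite{Don}. Spielman, Wang and Wright \cite{SWW}
minimized an $\ell_1$ norm under one linear constraint to learn
dictionaries, and Wang and Chi \cite{WC} did so for multichannel
deconvolution.

\paragraph{The original proof.}
Sun and Donoho compute the expectation of a set-valued subdifferential and
its support function, and derive a KKT condition from them
\cite[Sections 7--8]{SD}. Their lower bound combines an angle inequality
with the landscape of the objective on the sphere, taken from Bai, Jiang
and Sun \cite{BJS}; see \cite[Sections 6 and 9]{SD}. The KKT condition is
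derived for each fixed $p$. Both of its sides depend on $p$, and it is not
shown there that the successful values of $p$ form an interval.

We keep their change of variable and their idea of conditioning on one
entry of the signal. Our identity \eqref{eq:split} is also the starting
point of their stability estimate \cite[Section 10]{SD}. Used directly, it
makes the subdifferential calculus unnecessary. A single further
inequality, \eqref{eq:cs}, replaces the landscape and angle arguments and
supplies the missing monotonicity.

\paragraph{Local identifiability in dictionary learning.}
The closest other work is that of Wu and Yu \cite{WY}, which builds on
\cite{GS} and is extended in \cite{WWY}. Our norm $N_p$ is theirs, carried
over to sequences. By differentiating along curves of dictionaries, they
show that local identifiability holds when a dual norm is below $1-p$ and
fails when it is above. They note monotonicity in the sparsity level by way
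of a lemma on supports of fixed size. They also compute the dual norm of a
constant vector, whose growth with the dimension is the effect behind our
second counterexample. Their setting is finite-dimensional, and their
theorem leaves out the boundary case. Finally, \eqref{eq:cs} can be viewed
as the tangent-plane inequality for the gradient computed in \cite{BJS}.
We use no result from any of these papers.

\subsection{Mathematical setup}

\paragraph{Sequences and filtering.}
Sequences are real and indexed by $\mathbb Z$. We write $\star$ for
convolution, $\bv\cdot I$ for the entrywise product, $\bv^\dagger$ for time
reversal, and $\be_j$ for the unit spike at $j$. For $0\ne\bc\in\ell_1$,
let $|\bc|_{(1)}\ge|\bc|_{(2)}\ge\cdots$ be the largest magnitudes of its
entries, and put $\Delta(\bc)=|\bc|_{(2)}/|\bc|_{(1)}$. We use the
conventions $1/0=\inf\emptyset=\infty$ and $1/\infty=0$.

\paragraph{Signal model.}
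The assumptions are those of \cite{SD}.
\begin{itemize}
\item[\textbf{A1}] $\ba\in\ell_1$ has a convolution inverse
$\ba^{-1}\in\ell_1$. (By Wiener's lemma, this is the same as asking that
the Fourier transform of $\ba$ have no zero.)
\item[\textbf{A2}] $X_j=I_jG_j$, where $I_j\sim\text{Bernoulli}(p)$ and
$G_j\sim N(0,1)$ are all independent, and $0<p\le1$.
\item[\textbf{A3}] $Y=\ba\star X$.
\end{itemize}

\paragraph{The two convex problems.}
For a guess $0\ne\ta\in\ell_1$, the population problem is
\[
 \underset{\bw\in\ell_1}{\text{minimize}}\quad \E|(\bw\star Y)_0|
 \qquad\text{subject to}\quad \ip{\ta}{\bw^\dagger}=1. \tag{$P_1$}
\]
The auxiliary problem, called $Q_1(\bc)$ in \cite{SD}, has value
\[
 \val_p(\bc)=\inf\{\E\|\bb\cdot I\|_2:\ \bb\in\ell_1,\ \ip{\bc}{\bb}=1\}.
\]

\paragraph{Normalization.}
Let $\te=\ta\star\ba^{-1}$. Since $Y$ is stationary, shifting and rescaling
$\ta$ only shifts and rescales the solutions of $(P_1)$. So, as in
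\cite{SD}, we assume that $\te(0)=1=\|\te\|_\infty$, and we set
\[
 \te'=\te-\be_0,\qquad
 \Delta=\Delta(\te)=\|\te'\|_\infty,\qquad
 \tau=\tan\angle(\te,\be_0)=\|\te'\|_2 .
\]

\section{Main Results Overview}

\subsection{Main Result 1: The Phase Transition}

\paragraph{A special case.}
Take $\ba=(1,s,s^2,\dots)$ with $|s|<1$, and $\ta=\be_0$. Then
$\te=(1,-s)$ and $\Delta=\tau=|s|$. The two bounds in the theorem below
coincide and give $p^\star=1-|s|$, which is \cite[Theorem 1]{SD}.

\paragraph{General filters.}
The next theorem contains \cite[Theorem 3]{SD}, with the positivity claim
corrected. The equality clause is treated in
Theorem~\ref{thm:equality}.

\begin{theorem}[Population phase transition]\label{thm:main}
Under A1--A3 there is a threshold $p^\star=p^\star(\te)\in[0,1]$ with the
following properties.
\begin{itemize}
\item[(a)] If $p\le p^\star$, then $\ba^{-1}$ is the unique solution of
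$(P_1)$. If $p>p^\star$, then no shifted and rescaled copy of $\ba^{-1}$ is
a solution.
\item[(b)] $p^\star>0$ if and only if $\Delta<1$. In that case $p^\star$ is
the only root in $(0,1]$ of
\[
 \frac{p}{1-p}=\val_p(\te').
\]
\item[(c)] For every $p\in(0,1]$,
\[
 p\cot\angle(\te,\be_0)
 \ \le\ \frac{p}{\sqrt{(1-p)\Delta^2+p\tau^2}}
 \ \le\ \val_p(\te')\ \le\ \frac{p}{\Delta},
\]
and the threshold satisfies
\[
 1-\tan\angle(\te,\be_0)\ \le\ p^\star\ \le\ 1-\Delta .
\]
\end{itemize}
\end{theorem}

In words, \emph{a guess works for all sufficiently sparse signals exactly
when $\te$ has a single entry of largest magnitude.}

\subsection{Main Result 2: Equality in the Upper Bound}

The last clause of \cite[Theorem 3]{SD} asserts that
$\Delta(\te')\le\Delta(\te)$ implies $p^\star=1-\Delta$.
Section~\ref{sec:counter} shows that this is false. The converse is true,
and the condition becomes sufficient once it is extended from the third
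largest entry to all entries. For any nonzero $\bc\in\ell_1$, write
$p^\star(\bc)$ for the threshold of $\bc$ after normalization.

\begin{theorem}[When the upper bound is exact]\label{thm:equality}
Let $0<\Delta<1$.
\begin{itemize}
\item[(a)] $p^\star(\te)=1-\Delta$ if and only if
$p^\star(\te')\ge1-\Delta$.
\item[(b)] For this it is necessary that $\Delta(\te')\le\Delta(\te)$, that
is, $|\te|_{(3)}\le\Delta^2$.
\item[(c)] It is sufficient that $|\te|_{(k+1)}\le\Delta^k$ for all
$k\ge2$.
\end{itemize}
\end{theorem}

In particular, the printed clause is correct when $\te$ has at most three
nonzero entries or has geometrically decaying magnitudes. If $\Delta$ is
$0$ or $1$, then $p^\star=1-\Delta$ by Theorem~\ref{thm:main}.

\section{Technical Overview and Proofs of the Phase Transition Theorems}

\subsection{Main Result 1 and Its Proof}

Write $\bu=\te'$ and define
\[
 N_p(\bv)=\frac1p\,\E\|\bv\cdot I\|_2,
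 \qquad
 \rho(p)=\sup_{0\ne\bb\in\ell_1}\frac{\ip{\bu}{\bb}}{N_p(\bb)}
        =\frac{p}{\val_p(\bu)} .
\]
Here $N_p$ is a shift-invariant norm on $\ell_1$ with $N_p(\be_j)=1$, and
the last equality holds by homogeneity.

\begin{itemize}
\item \textbf{Change of variable.}
By A1, the map $\bw\mapsto\bv=(\ba\star\bw)^\dagger$ is a bijection of
$\ell_1$. It gives $\ip{\ta}{\bw^\dagger}=\ip{\te}{\bv}$ and
$(\bw\star Y)_0=\ip{\bv}{X}$, all sums converging absolutely almost surely.
Given $I$, the variable $\ip{\bv}{X}$ is a centered Gaussian with standard
deviation $\|\bv\cdot I\|_2$. Hence the objective equals
$\sqrt{2/\pi}\,p\,N_p(\bv)$, and $(P_1)$ becomes
\[
 \text{minimize}\quad N_p(\bv)
 \qquad\text{subject to}\quad \ip{\te}{\bv}=1 .
\]
The filter $\ba^{-1}$ becomes $\be_0$, which has cost $1$. Its feasible
shifted and rescaled copies become the spikes $\be_j/\te(j)$, which have
cost at least $1$.

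\item \textbf{Conditioning on one entry.}
Write $\bv=t\be_0+\bb$ with $b_0=0$, so that
$\ip{\te}{\bv}=t+\ip{\bu}{\bb}$. Conditioning on $I_0$ gives
\begin{equation}\label{eq:split}
 N_p(t\be_0+\bb)=\E\sqrt{t^2+\|\bb\cdot I\|_2^2}+(1-p)N_p(\bb).
\end{equation}

\item \textbf{Recovery when $p+\rho(p)\le1$.}
A feasible $\bv\ne\be_0$ has $\bb\ne0$, so $\bb\cdot I\neq 0$ with positive
probability. By \eqref{eq:split},
\[
 N_p(\bv)>t+(1-p)N_p(\bb)\ge t+\ip{\bu}{\bb}=1 .
\]
Thus $\be_0$ is the unique solution.

\item \textbf{Failure when $p+\rho(p)>1$.}
Choose $\bb$ with $\ip{\bu}{\bb}>(1-p)N_p(\bb)$. We may take $b_0=0$,
because $u_0=0$ and deleting an entry does not increase $N_p$. By
\eqref{eq:split}, for large $t>0$ the sequence $\bv=t\be_0+\bb$ satisfies
\[
 N_p(\bv)\le t+\frac{\|\bb\|_2^2}{2t}+(1-p)N_p(\bb)
 <t+\ip{\bu}{\bb}=\ip{\te}{\bv}.
\]
So $\bv/\ip{\te}{\bv}$ is feasible with cost less than $1$, and no spike is
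a solution.

\item \textbf{The threshold and its bounds.}
The following lemma is proved in Section~\ref{sec:tool}.

\begin{lemma}[Dependence on the sparsity level]\label{lem:rho}
For $0<q\le p\le1$,
\[
 \rho(q)\le\rho(p)\le\frac pq\,\rho(q)
 \qquad\text{and}\qquad
 \Delta\le\rho(p)\le\sqrt{(1-p)\Delta^2+p\tau^2}\le\tau .
\]
\end{lemma}

Set $\rho(0)=\Delta$. By the lemma, $p+\rho(p)$ is continuous and strictly
increasing on $[0,1]$. It starts at $\Delta\le1$ and ends at
$1+\rho(1)\ge1$, so there is exactly one $p^\star\in[0,1]$ with
\begin{equation}\label{eq:root}
 p^\star+\rho(p^\star)=1 ,
\end{equation}
and $p^\star>0$ if and only if $\Delta<1$. The previous two steps now give
(a). Substituting $\rho(p)=p/\val_p(\bu)$ turns \eqref{eq:root} into the
equation in (b), and turns the bounds of the lemma into the first line of
(c). The second line follows from
$\Delta\le\rho(p^\star)=1-p^\star\le\tau$. This proves
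Theorem~\ref{thm:main}. \qed
\end{itemize}

\subsection{Technical Tool: Cauchy--Schwarz on a Random Support}
\label{sec:tool}

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
Couple all values of $p$ by taking $I_j=1_{\{U_j\le p\}}$, with the $U_j$
independent and uniform on $[0,1]$. For $\bc\in\ell_1$ and $c_j\ne0$, put
\[
 R_j(\bc)=\Big(c_j^2+\sum_{i\ne j}c_i^2I_i\Big)^{1/2}.
\]
This variable is positive, independent of $I_j$, nondecreasing in $p$, and
equal to $\|\bc\cdot I\|_2$ when $I_j=1$. By Cauchy--Schwarz,
\[
 \|\bb\cdot I\|_2\ \ge\sum_{j:\,c_j\ne0}\frac{I_j\,|b_jc_j|}{R_j(\bc)},
\]
with equality when $\bc=\bb$. (If $\bc\cdot I=0$, every term is zero.)
Taking expectations and dividing by $p$ gives
\begin{equation}\label{eq:cs}
 N_p(\bb)\ \ge\sum_{j:\,c_j\ne0}|b_jc_j|\;\E\frac1{R_j(\bc)},
 \qquad\text{with equality when }\bc=\bb .
\end{equation}

\emph{Take $\bc=\bb$.} Then \eqref{eq:cs} shows that $N_p(\bb)$ is
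nonincreasing in $p$. On the other hand, $pN_p(\bb)=\E\|\bb\cdot I\|_2$ is
nondecreasing. Hence $N_p\le N_q\le(p/q)N_p$, which gives the first claim.

\emph{Take $\bc=\bu$.} We have
$\E R_j(\bu)^2=(1-p)u_j^2+p\tau^2\le(1-p)\Delta^2+p\tau^2$. Jensen's
inequality for $x\mapsto x^{-1/2}$ turns \eqref{eq:cs} into
\[
 \ip{\bu}{\bb}\le\sqrt{(1-p)\Delta^2+p\tau^2}\;N_p(\bb).
\]
This is the upper bound on $\rho(p)$, and it is at most $\tau$ because
$\Delta\le\tau$. Testing $\bb=\pm\be_j$ in the definition of $\rho$ gives
$\rho(p)\ge\Delta$.
\end{proof}

\subsection{Main Result 2 and Its Proof}

\begin{proof}[Proof of Theorem~\ref{thm:equality}]
We have shown that $p\le p^\star$ exactly when no feasible point has cost
less than $1$. By homogeneity and shift invariance, this says that for
every nonzero $\bc\in\ell_1$,
\begin{equation}\label{eq:dual}
 p\le p^\star(\bc)
 \quad\Longleftrightarrow\quad
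 \ip{\bc}{\bv}\le\|\bc\|_\infty N_p(\bv)\ \text{ for all }\bv\in\ell_1 .
\end{equation}
Put $q=1-\Delta$, and recall that $p^\star(\te)\le q$.

(a) By \eqref{eq:root}, $p^\star(\te)\ge q$ if and only if
$\rho(q)\le\Delta=\|\bu\|_\infty$. By \eqref{eq:dual}, the latter is
equivalent to $q\le p^\star(\bu)$.

(b) If equality holds, then $1-\Delta\le p^\star(\bu)\le1-\Delta(\bu)$ by
(a) and Theorem~\ref{thm:main}(c).

(c) Identity \eqref{eq:split}, applied at any coordinate $j$, gives
$N_q(\bv)\ge|v_j|+\Delta\,N_q(\bv-v_j\be_j)$. List the support of $\te$ as
$j_0,j_1,\dots$ in order of nonincreasing magnitude, and remove these
coordinates one at a time. We obtain
\[
 N_q(\bv)\ \ge\ \sum_{k}\Delta^k|v_{j_k}|
 \ \ge\ \sum_k|\te|_{(k+1)}|v_{j_k}|\ \ge\ \ip{\te}{\bv}.
\]
So $q\le p^\star(\te)$ by \eqref{eq:dual}.
\end{proof}

The idea of the recursion in (a) is in \cite[Section 9.1]{SD}. There the
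inner problem is replaced by an upper bound, which yields the necessary
condition (b) but not a sufficient one.

\section{Conclusion}

Exact recovery in the population problem is equivalent to
$p+\rho(p)\le1$. Identity \eqref{eq:split} proves this equivalence, and
inequality \eqref{eq:cs} gives the properties of $\rho$ that turn it into a
phase transition. The same inequality makes the positivity of the threshold
quantitative. From
$1-2p^\star\le\rho(p^\star)^2\le\Delta^2+p^\star(\tau^2-\Delta^2)$ we get
\begin{equation}\label{eq:explicit}
 p^\star\ \ge\ \frac{1-\Delta^2}{2+\tau^2-\Delta^2}.
\end{equation}
This remains informative when $\tau\ge1$, where the bound
$p^\star\ge1-\tau$ says nothing.

\section{Supplementary: Counterexamples to Two Printed Assertions}
\label{sec:counter}

In both examples $\ba=\be_0$, so $\te=\ta$. Every feasible spike has
$\E\|\bv\cdot I\|_2\ge p$. To rule out recovery it is therefore enough to
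exhibit one feasible $\bv$ with a smaller value.

\paragraph{The threshold can be zero.}
Let $\te=(1,1)$. The point $\bv=(\frac12,\frac12)$ is feasible, and
\[
 \E\|\bv\cdot I\|_2=p(1-p)+\frac{p^2}{\sqrt2}<p
 \qquad\text{for every }p\in(0,1].
\]
So the assertion $p^\star>0$ needs the hypothesis $\Delta<1$.

\paragraph{Three entries do not determine the threshold.}
Let $\te=(1,\frac12,\frac14,\dots,\frac14)$, with $n$ entries equal to
$\frac14$. Then $\Delta(\te')=\Delta(\te)=\frac12$, so the printed equality
clause would give $p^\star=\frac12$. Let $\bv$ equal $4/n$ on those $n$
coordinates and $0$ elsewhere. It is feasible, and
\[
 \E\|\bv\cdot I\|_2\le\big(\E\|\bv\cdot I\|_2^2\big)^{1/2}
 =4\sqrt{p/n}<p
 \qquad\text{whenever }p>16/n .
\]
For $n=100$, recovery already fails at $p=\frac14$. Together with
\eqref{eq:explicit}, this gives
\[
 \frac{12}{n+32}\le p^\star\le\frac{16}{n}.
\]
The example also shows that the gap condition $\Delta\le1-p$ in the
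abstract of \cite{SD} is not sufficient for recovery. It is necessary, by
Theorem~\ref{thm:main}.

\end{document}
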